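# Compatible CoVaR: Which Systemic Risk Networks Can Exist?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network versions of Conditional Value-at-Risk (CoVaR) are built one bank at a time. A tail quantile of each return is modeled given all other returns and, in recent work, given the news. We determine when such functions are the conditional quantiles of a joint distribution, assuming that large losses spill over along links. For $J$ fully connected banks and a level $\tau<1/J$, a system of arbitrary shape is compatible with a joint distribution if and only if a finite recovery game can be won. For positive spillovers on any network, it is compatible if and only if every link runs both ways and there are arbitrarily high states in which every bank is above its quantile. This equivalence holds exactly up to Shearer's threshold in the Lovász local lemma. Below that threshold, linear networks can be arbitrarily asymmetric but never explosive, while nonlinear networks can contain loss spirals of any strength.

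## 1 Introduction

Since the financial crisis of 2007–2009, supervisors have wanted a map of how distress passes between banks. A common way to draw one is to regress a lower quantile of each bank's return on the returns of the others. The fitted functions are then read together as a directed network, with transmitters, receivers and feedback loops. Chen, Boot, Kong and Wang (2026) give this approach a very flexible form. Each of eight banks has its own Transformer, whose inputs are the other seven returns and the recent news.

Reading the regressions together presumes that they describe one financial system. Every return is the response in one equation and a regressor in all the others, and no step of the estimation ensures that a joint distribution lies behind them. For linear conditional means the requirement is classical and severe: the coefficient matrix must be symmetric after rescaling. To our knowledge, no corresponding criterion is available for conditional quantiles, even linear ones.

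This paper supplies the criterion at the tail levels used in risk management. Say that a bank is *in breach* when its return is at or below its conditional quantile. An adversary repeatedly names a bank in breach, and a supervisor must lift that bank's return out of breach, which may push other banks into it. Under the conditions below, a joint distribution exists exactly when the supervisor can end all breaches in finitely many moves.

There are three main results. First, we prove this equivalence for fully connected systems with no restriction on their shape over any bounded range of returns. Its range of levels includes the eight-bank, 5% design of Chen et al. Second, we make the criterion explicit for positive spillovers on an arbitrary network, and we find the exact range of levels on which it is valid for each graph. Third, we show that a fully connected linear network can be explosive precisely when $1/J<\tau<1-1/J$. As a by-product, separately fitted Transformers, modified only outside the sample range, are the exact quantiles of a joint law that approaches the true one as their error vanishes.

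**Outline.** Section 2 discusses earlier work, Section 3 sets up the problem, and Section 4 states the results. Section 5 draws their implications for empirical work, and Section 6 concludes. Appendices A–E prove the theorems and corollaries. Appendix F contains the central construction, and Appendix G gives a counterexample with negative spillovers.

## 2 Literature Review

CoVaR is due to Adrian and Brunnermeier (2016). Hautsch, Schaumburg and Schienle (2015), Härdle, Wang and Yu (2016), and Keilbar and Wang (2022) build directed tail-risk networks from linear, single-index and neural quantile regressions. Chen et al. (2026) add text and study the estimation error of each regression. Their analysis takes the true system as given. We ask which systems can be true.

The compatibility of full conditional *distributions* is well understood. Besag (1974) derives the restrictions on conditionally specified models, including the symmetry condition in the Gaussian case, and Arnold and Press (1989) give general criteria. Arnold, Castillo and Sarabia (2008) study bivariate laws specified by one full family of conditionals and a percentile function. Ali, Kolter and Tibshirani (2016) and Belloni, Chen and Chernozhukov (2016) estimate graphical models by separate quantile regressions. A single quantile does not determine ratios of densities, so the classical factorization arguments do not apply to our problem.

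Our tools come from elsewhere. Shearer (1985) found the optimal form of the Lovász local lemma; see also Scott and Sokal (2005). Appendix B uses his induction and his extremal idea of making adjacent events disjoint. Sums over partially commuting sequences of local updates appear in the algorithmic local lemma (Moser and Tardos, 2010; Kolipaka and Szegedy, 2011). There they bound the running time of an algorithm on a given probability space, whereas we use them to build the space. Local sign changes governed by a Coxeter group also occur in the numbers game of Mozes (1990).

## 3 Methodology

We first define compatibility. We then introduce the two objects that govern it, a polynomial attached to the network and a game attached to the quantile functions.

### 3.1 Systemic Risk Modeling

Let $V=\{1,\dots,J\}$, with $J\ge2$, index the banks. Write $R\in\mathbb R^J$ for their returns and $E$ for the embedded news, which is common to all banks. The second step of Chen et al. models functions satisfying
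$$
\mathrm P\big(R_j\le f_j(R_{-j},E)\mid R_{-j},E\big)=\tau,\qquad j\in V,\tag{1}
$$
and sets $\mathrm{CoVaR}_j=f_j(\mathrm{VaR}_{-j},E)$.

Fix the news and drop it from the notation. A *system* is a family $f=(f_1,\dots,f_J)$ of continuous functions on $\mathbb R^J$ such that $f_j(x)$ does not depend on $x_j$. It is **compatible** at level $\tau\in(0,1)$ if (1) holds under some law with an almost everywhere positive density on $\mathbb R^J$. We say that this law *realizes* $f$.

Positivity makes the continuous quantile functions unique, so that their values at a stress scenario have a meaning. Without it, every bounded system would be matched by independent returns that avoid the range of $f$.

All results apply news state by news state when $f$ is Borel in $E$. Every choice in our constructions can be made as the first admissible member of a countable list. Admissibility is a Borel condition, since continuity allows suprema to be taken over rational points. The resulting laws therefore form a conditional distribution of $R$ given $E$. The network itself may change with the news.

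### 3.2 The Spillover Network

Bank $k$ *influences* bank $j$ if $f_j$ depends on $x_k$. The system is *reciprocal* if influence always runs both ways. Let $G$ be the undirected graph with $j\sim k$ when either bank influences the other. Write $N(j)$ for the neighbors of $j$, and $N[j]=N(j)\cup\{j\}$.

A set of banks is *independent* if no two of them are adjacent. For $S\subseteq V$ define
$$
Z_S(\tau)=\sum_{I\subseteq S,\ I\text{ independent}}(-\tau)^{|I|},
$$
and let $\tau_G$ be the smallest positive zero of $Z_V$. This is *Shearer's threshold*. For the complete graph, $Z_V(\tau)=1-J\tau$ and $\tau_G=1/J$. If every bank has at most $\Delta\ge2$ neighbors, then $\tau_G\ge(\Delta-1)^{\Delta-1}/\Delta^\Delta$ for any number of banks (Shearer, 1985).

### 3.3 The Recovery Game

Let $H_j(x)=\mathbf 1\{x_j\le f_j(x)\}$ indicate that bank $j$ is in breach. A *lift* of $j$ replaces $x_j$ by any value above $f_j(x)$. Define
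$$
\begin{aligned}
\mathcal R_0&=\{x:\text{no bank is in breach at }x\},\\
\mathcal R_{n+1}&=\{x:\text{every bank in breach at }x\text{ has a lift into }\mathcal R_n\}.
\end{aligned}
$$
Thus $\mathcal R_n$ contains the states from which the supervisor wins within $n$ moves. These sets increase with $n$. They are also open, because a small perturbation creates no new breach and leaves the same lifts available. The system is **recoverable** if $\mathcal R=\bigcup_n\mathcal R_n$ has full Lebesgue measure. This property does not involve $\tau$.

## 4 Theoretical Results

**Notation.** Inequalities between vectors are coordinatewise, and $\rho(B)$ is the spectral radius of $B$. For a finite signed measure $\mu$ on $\mathbb R^J$, let $\|\mu\|$ be its total variation norm. Its *excess* $D_j\mu$ is the image of $(\tau-H_j)\mu$ under $x\mapsto x_{-j}$. We call $\mu$ *balanced* if $D_j\mu=0$ for all $j$. A probability law satisfies (1) exactly when it is balanced. We identify measures with their densities when these exist.

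**Assumption 1 (Tail Spillover).** If $k$ influences $j$, then for every $K$,
$$
\sup\{f_j(x):x\le K\mathbf 1,\ x_k=v\}\to-\infty\qquad\text{as }v\to-\infty.
$$

A large enough loss at one bank thus drags down the quantiles of the banks it influences. Linear systems with nonnegative coefficients satisfy the assumption. It imposes nothing on a bounded range of returns.

**Theorem 1 (Fully Connected Systems).** *Suppose that Assumption 1 holds, every bank influences every other bank, and $\tau<1/J$. Then the system is compatible if and only if it is recoverable.*

*Proof.* See Appendix A. ∎

The main task is to construct the law. A winning strategy gives a finite measure under which breaches are too rare on every coordinate line. We restore the missing probability by adding a state in which the bank concerned crashes. The other banks are then above their quantiles, so their lines need correcting in turn. Each round has $(J-1)\tau/(1-\tau)$ times the mass of the previous one, and the series converges when $\tau<1/J$.

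In a sparse network, corrections at nonadjacent banks commute and must be counted only once. They are then indexed by a Coxeter group, whose growth series converges below $\tau_G$. Under one more assumption this gives an explicit criterion.

**Assumption 2 (Positive Spillover).** Each $f_j$ is nondecreasing in every argument.

**Theorem 2 (General Networks).**

*(i) Suppose that Assumptions 1 and 2 hold and $\tau<\tau_G$. Then the system is compatible if and only if it is reciprocal and*
$$
\text{for every }c\in\mathbb R^J\text{ there is }u>c\text{ with }f(u)<u.\tag{2}
$$

*(ii) For every graph $G$ there is a reciprocal system with that graph which satisfies Assumptions 1 and 2 and condition (2), and which is incompatible at every $\tau\ge\tau_G$.*

*Proof.* See Appendix B. ∎

Condition (2) limits feedback among gains and places no limit on feedback among losses. In a linear model, however, the same matrix governs both.

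**Corollary 1 (Linear Networks).** *Let $f(x)=a+Bx$, where $B\ge0$ has zero diagonal, and let $\tau<\tau_G$. The system is compatible if and only if both of the following hold.*

1. *$b_{jk}>0$ exactly when $b_{kj}>0$.*
2. *On each connected component $S$ of $G$, either $\rho(B_S)<1$, or $\rho(B_S)=1$ and $\pi_S^\top a_S<0$, where $\pi_S>0$ is the left Perron vector of $B_S$.*

*Proof.* See Appendix C. ∎

The next result covers all quantile levels for fully connected networks. It also shows that stable networks can be realized by laws that satisfy the density bounds in Assumption 1 of Chen et al.

**Theorem 3 (Stability at Every Level).** *Let $B$ have zero diagonal and positive off-diagonal entries.*

*(i) If $\rho(B)<1$ and $f(x)-Bx$ is bounded, then the system $f$ is compatible at every $\tau$. For any $r>0$, the realizing law can be chosen with finite $r$th moments and with conditional densities $p(x_j\mid x_{-j})$ that are uniformly bounded above, and uniformly bounded away from zero on $\{|x_j-f_j(x)|\le1\}$.*

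*(ii) If $\rho(B)>1$ and $\min(\tau,1-\tau)\le1/J$, then $a+Bx$ is incompatible for every $a$.*

*(iii) If $1/J<\tau<1-1/J$, then $Bx$ is compatible for some such $B$ with $\rho(B)>1$.*

*(iv) If $\rho(B)>1$, every law realizing $a+Bx$ has $\mathbb E|R_j|^r=\infty$ for all $j$ and all $r>J\log(1/\tau)/\log\rho(B)$.*

*Proof.* See Appendix D. ∎

Now let $\widehat f$ be any fitted system, such as the Transformers of Chen et al. Write $\bar x$ for $x$ with each coordinate clipped to $[-K,K]$, and set
$$
\widetilde f_j(x,E)=\widehat f_j(\bar x,E)+\frac1J\sum_{k\ne j}(x_k-\bar x_k).\tag{3}
$$
This modification needs only additional ReLU units, and it changes nothing on $[-K,K]^J$.

**Corollary 2 (Fitted Transformers).** *Suppose that under the true law $P$, returns have a positive density given the news, conditional densities at most $\bar p$, and quantile functions $f^*$. There is a law $\widetilde P$, with the same distribution of news, that realizes $\widetilde f$ and satisfies*
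$$
\sup_A|\widetilde P(A)-P(A)|\le\min(\tau,1-\tau)^{-J}\sum_{j}\Big(\bar p\,\mathbb E_P|\widehat f_j-f_j^*|+P(\|R\|_\infty>K)\Big).
$$

*Proof.* See Appendix E. ∎

The constant is large, so the bound is informative about rates of convergence rather than about a given sample.

## 5 Implications for Empirical Work

### 5.1 Range of the Results

Table 1 lists designs that lie below the threshold.

**Table 1: Networks for which $\tau<\tau_G$**

| Level | Any network with at most | Any number of banks, each with at most |
|---|---|---|
| 5% | 19 banks | 7 neighbors |
| 1% | 99 banks | 37 neighbors |

*Notes:* The entries follow from the values of $\tau_G$ in Section 3.2 and from $\tau_G\ge1/J$ (Lemma F.1).

### 5.2 Direction of Spillovers

The proof of reciprocity uses only Assumption 2 and is valid at every level. A monotone network with a one-way contemporaneous link therefore cannot consist of true full conditional quantiles. When variable selection produces such a link, the fit is at best an approximation. News can switch a link on or off, but only in both directions at once.

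The *strength* of a link can be directional. If conditional means are linear and returns have precision matrix $\Omega$, then $b_{jk}=-\Omega_{jk}/\Omega_{jj}$. This forces identities such as $b_{12}b_{23}b_{31}=b_{21}b_{32}b_{13}$. By Corollary 1, tail quantiles obey no such identity. With eight fully connected banks, mean regressions have 35 free slopes and quantile regressions have all 56.

### 5.3 Loss Spirals

By Corollary 1, a nonnegative linear fit with spectral radius above one cannot be a true quantile system at the levels in Table 1. It signals estimation error or misspecification, and should not be read as an unstable banking system.

Consider instead
$$
f_j(x)=a_j+\sum_kb_{jk}\min(x_k,0),
$$
with $B\ge0$ of symmetric support. These functions are bounded above, so (2) holds however large $B$ is. If $\rho(B)>1$, iterating $f$ from a deep enough loss diverges. A model that is meant to detect explosive loss spirals at these levels must therefore be nonlinear.

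## 6 Conclusion

We have characterized when bank-by-bank tail quantiles with spillovers describe a joint distribution. For fully connected systems the criterion is recoverability. For positive spillovers on any graph it is reciprocity together with (2), and Shearer's threshold is the exact limit of this statement.

The results have limits. The laws built for Theorems 1 and 2 may have very heavy tails, and we obtain moments and density bounds only in Theorem 3(i). We prescribe one quantile level and leave the marginal VaRs free. We have no general criterion above $\tau_G$ or without Assumption 1. Appendix G shows that negative coefficients bring new obstructions.

## Appendix A: Proof of Theorem 1

Sufficiency is Lemma F.2 applied to the complete graph.

For necessity, let $P$ realize $f$ and put $L=\mathbb R^J\setminus\mathcal R$. Let $L_j$ be the set of states from which no lift of $j$ lands in $\mathcal R$. This set is closed, and membership in it depends only on $x_{-j}$. Since there are finitely many banks and the sets $\mathcal R_n$ increase,
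$$
L=\bigcup_j\big(L_j\cap\{H_j=1\}\big).
$$
Moreover, $L_j\subseteq L$. For a point of $L_j$ with $H_j=1$ this follows from the display. A point with $H_j=0$ is a lift of itself, so it lies outside $\mathcal R$. By (1),
$$
P(L)\le\sum_j\mathbb E[\mathbf 1_{L_j}H_j]=\tau\sum_jP(L_j)\le J\tau\,P(L).
$$
Since $J\tau<1$, we get $P(L)=0$, and so $L$ is Lebesgue null. ∎

## Appendix B: Proof of Theorem 2

**Sufficiency.** Given $x$, choose $u>x$ with $f(u)<u$. The supervisor lifts any named bank $j$ to $u_j$. All states remain at most $u$, so by monotonicity a lifted bank is never in breach again. Hence $x\in\mathcal R_J$, and Lemma F.2 applies.

**Necessity of reciprocity.** Let $P$ realize $f$, and suppose that $f_k$ does not depend on $x_j$. Let $g(x)$ be the value of $f_j$ after $x_k$ is replaced by $f_k(x)$. Then $g$ depends on neither $x_j$ nor $x_k$. Put
$$
\Psi=\big(H_j-\mathbf 1\{x_j\le g\}\big)(\tau-H_k)
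=(H_j-\tau)(\tau-H_k)+\big(\tau-\mathbf 1\{x_j\le g\}\big)(\tau-H_k).
$$
The first term on the right has mean zero given $R_{-j}$, and the second has mean zero given $R_{-k}$. Thus $\mathbb E\Psi=0$.

If $H_k=0$, monotonicity gives $f_j\ge g$. If $H_k=1$, it gives $f_j\le g$. In both cases $\Psi\ge0$, with strict inequality when $x_j$ lies strictly between $g$ and $f_j$. Continuity and positivity of the density force $f_j=g$. So $f_j$ does not depend on $x_k$.

**Necessity of (2).** Let $Q=P(\,\cdot\mid R>c)$. With $F=P(R_j\le c_j\mid R_{-j})\in(0,1)$, we have
$$
Q(H_j=1\mid R_{-j})=\frac{(\tau-F)_+}{1-F}<\tau.\tag{4}
$$
Let $q_S$ be the $Q$-probability that no bank in $S$ is in breach. For $k\notin N[j]$, the indicator $H_k$ is a function of $R_{-j}$. Hence, for $j\in S$,
$$
q_S\ge q_{S\setminus j}-\tau\,q_{S\setminus N[j]},\qquad Z_S=Z_{S\setminus j}-\tau Z_{S\setminus N[j]}.
$$
All $Z_S=Z_S(\tau)$ are positive by Lemma F.1.

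We show by induction on $|S|$ that $q_S/Z_S$ is nondecreasing under inclusion. The induction hypothesis gives $q_{S\setminus N[j]}\le Z_{S\setminus N[j]}\,q_{S\setminus j}/Z_{S\setminus j}$. Substituting yields $q_S\ge Z_S\,q_{S\setminus j}/Z_{S\setminus j}$, as required.

It follows that $q_V\ge Z_V>0$. Some $u>c$ therefore has no bank in breach, which means $f(u)<u$.

**Part (ii).** Take $f_j(x)=\min_{k\sim j}x_k-1$, with $f_j=0$ for isolated banks. This system is reciprocal and satisfies both assumptions and (2). Suppose that it is compatible at level $\tau$.

Adjacent banks are never in breach together. For an independent set $I$, repeated conditioning in (1) shows that all its members are in breach with probability $\tau^{|I|}$. Expanding the product below gives, for $0\le s\le1$,
$$
Z_V(s\tau)=\mathbb E\prod_j(1-sH_j)\ge P(\mathcal R_0)>0.
$$
Thus $Z_V$ has no zero in $[0,\tau]$, and $\tau<\tau_G$. ∎

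## Appendix C: Proof of Corollary 1

Both assumptions hold, and the first condition is reciprocity. It remains to examine (2) on each component. Isolated banks satisfy it trivially, so let $B$ be irreducible. Let $\rho=\rho(B)$, with positive left and right Perron vectors $\pi$ and $w$.

The inequality $a+Bu<u$ implies
$$
\pi^\top a<(1-\rho)\,\pi^\top u.
$$
This fails for all sufficiently high $u$ if $\rho>1$. It fails for all $u$ if $\rho=1$ and $\pi^\top a\ge0$.

If $\rho<1$, then $u=Mw$ satisfies (2) for large $M$. If $\rho=1$ and $\pi^\top a<0$, choose $\varepsilon>0$ with $\pi^\top(a+\varepsilon\mathbf 1)=0$. The range of $I-B$ is $\pi^\perp$, so $(I-B)u_0=a+\varepsilon\mathbf 1$ has a solution. Then $u=u_0+Mw$ works for large $M$. ∎

## Appendix D: Proof of Theorem 3

For laws with densities, the reflection $x\mapsto-x$ replaces $f(x)$ by $-f(-x)$, replaces $\tau$ by $1-\tau$, and reverses the sign of every excess. In this appendix, $C$ denotes constants that depend only on the system and on $\tau$.

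**Lemma D.1.** *Under the conditions of part (i), let $j\in V$ and let $d$ be integrable on $\mathbb R^{J-1}$. There is a function $p\ge0$ with*
$$
D_jp=d,\qquad D_kp=0\quad(k\ne j),\qquad \|p\|\le\min(\tau,1-\tau)^{-J}\|d\|.
$$
*If $|d|\le1$ and $d$ is supported in a unit cube within distance $s$ of the origin, then $p\le C$, and $p$ is supported in at most $C$ unit cubes within distance $C(1+s)$.*

*Proof.* By additivity and reflection, we may assume that $d\ge0$ is supported in one unit cube. Choose $w>0$ with $Bw<w$.

Consider a box with lower corner $z$ and upper corner $v$, where $z_{-j}$ lies in the given cube, $z_j\in[m,m+1]$, and $v\in Mw+[0,1]^J$. For $S\subseteq V$, let $x^S$ equal $v$ on $S$ and $z$ elsewhere. Take first $m$ and then $M$ to be sufficiently large multiples of $1+s$. Then $z\le v$, and the following hold at $x^S$.

- (a) No bank in $S$ is in breach, because $Bw<w$.
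- (b) Every bank $k\notin S\cup\{j\}$ is in breach, because $b_{kj}>0$ and $x^S_j\ge m$.
- (c) If $j\notin S$, then $j$ is in breach exactly when $S\ne\emptyset$. Indeed, $m$ exceeds $f_j(z)$, while any coordinate of order $M$ raises $f_j$ above $m+1$.

Give $x^S$ the weight $\omega_S=(1-\tau)^{|S|}\tau^{J-|S|}$. On every edge of the box except one, the lower endpoint alone is in breach and carries the fraction $\tau$ of the weight. The exception is the edge through $z$ in direction $j$. It has weight $\tau^{J-1}$ and no breach of $j$, so its excess is $\tau^J$.

Now integrate over $z_{-j}$ with density $d/\tau^J$, and over $z_j$ and $v$ uniformly. The result has all the stated properties. ∎

**Part (i).** For each unit lattice cube $Q$, apply Lemma D.1 to the functions $-D_j\mathbf 1_Q$ and add the results to $\mathbf 1_Q$. This gives a balanced $p_Q$ with $\mathbf 1_Q\le p_Q\le C$. It is supported in at most $C$ cubes within distance $C\langle Q\rangle$ of the origin, where $\langle Q\rangle=1+\operatorname{dist}(0,Q)$.

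Set $T_{Q'Q}=1$ in either of the following cases, and $T_{Q'Q}=0$ otherwise:

- $Q'$ meets the support of $p_Q$;
- for some $j$, the cube $Q'$ contains a point $x$ with $|x_j-f_j(x)|\le1$ whose line in direction $j$ meets the support of $p_Q$.

Since $f-Bx$ is bounded, each column of $T$ has at most $C$ nonzero entries, all with $\langle Q'\rangle\le C\langle Q\rangle$. Thus $T$ is a bounded operator for the norm $\sum_Q|c_Q|\langle Q\rangle^r$.

Choose $\eta>0$ with $\eta\|T\|<1$, put $c^0_Q=e^{-\langle Q\rangle}$, and define
$$
c=\sum_{n\ge0}(\eta T)^nc^0,\qquad p=\sum_Qc_Qp_Q.
$$
Then $p$ is positive and balanced, it has finite mass and $r$th moments, and $Tc\le c/\eta$.

Let $x\in Q'$, and let $\ell$ be the integral of $p$ along the line through $x$ in direction $j$. Both $p(x)$ and $\ell$ are at least $c_{Q'}$. The first case in the definition of $T$ gives
$$
p(x)\le C(Tc)_{Q'}\le C\ell/\eta.
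$$
If $|x_j-f_j(x)|\le1$, the second case gives
$$
\ell\le C(Tc)_{Q'}\le Cp(x)/\eta.
$$
These are the required bounds on $p(x)/\ell$. Normalizing $p$ finishes the proof.

**Part (ii).** By reflection, assume $\tau\le1/J$. If the system were compatible, the strict inequality (4) and a union bound would give (2). Appendix C excludes (2) when $\rho(B)>1$.

**Part (iii).** Here $J\ge3$. We use $f_j(x)=\frac{\rho}{J-1}\sum_{k\ne j}x_k$ with $\rho$ slightly above one. Property (a) of the box now fails at the top corner. We replace that corner by a cloud of states, each with exactly one bank in breach. Put
$$
\theta=\frac{1-\tau}{(J-1)\tau}<1,\qquad\gamma=\frac1{4J}.
$$
Choose $n_0\ge1$ with $J\theta^{n_0}\le\tau^J/2$, and let $1<\rho<1+\gamma^{n_0}/(2J)$.

*Step 1: The cloud.* Let $k_1$ be uniform on $V$, and let $k_{n+1}$ be uniform on $V\setminus\{k_n\}$ given the past. Independently, let $U_1,U_2,\dots$ be independent and uniform on $[1,2]$. Define the random vector $X^n$ by
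$$
X^n_i=1-\gamma^{n'}U_{n'},\qquad n'=\min\{l\ge n:k_l=i\}.
$$
It has a density, and it differs from $X^{n+1}$ only in coordinate $k_n$.

Coordinate $k_n$ of $X^n$ is at most $1-\gamma^n$, while all others lie in $[1-\gamma^n/(2J),1]$. So $k_n$ is in breach. For $n\le n_0$ and $i\ne k_n$,
$$
f_i(X^n)\le1-\frac{\gamma^n}{J-1}+(\rho-1)<X^n_i,
$$
so no other bank is in breach.

Let $\alpha_i^n$ be the law of $X^n_{-i}$ restricted to the event $k_n\ne i$. Its mass is $(J-1)/J$. The chain $(k_n)$ is reversible, so the law of $X^n_{-i}$ restricted to $k_n=i$ equals $\alpha_i^{n+1}/(J-1)$. For $\lambda=\sum_{n=1}^{n_0}\theta^{n-1}\operatorname{Law}(X^n)$, the excess therefore telescopes:
$$
D_i\lambda=\sum_{n=1}^{n_0}\theta^{n-1}\Big(\tau\alpha_i^n-\frac{1-\tau}{J-1}\alpha_i^{n+1}\Big)
=\tau\alpha_i^1-\tau\theta^{n_0}\alpha_i^{n_0+1}.\tag{5}
$$

*Step 2: The box.* For a proper subset $S\subset V$, let $\alpha_S$ be the marginal of $\alpha_i^1$ on $S$, where $i\notin S$. By symmetry it does not depend on $i$, so these marginals are consistent. Use the superscript $(M)$ for dilation by $M$. With $j$, $z$ and $\omega_S$ as in Lemma D.1, consider
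$$
\sum_{S\ne V}\omega_S\,\alpha_S^{(M)}\otimes\delta_{z_{V\setminus S}}+(1-\tau)^J\lambda^{(M)}.
$$
For large $m$ and then large $M$, properties (a)–(c) hold in every term with $S\ne V$. For (a), this is because $\rho(J-2)/(J-1)<1-2\gamma$.

All edges below the top corner cancel as before, except for an excess $\tau^J(J-1)/J$ at $z_{-j}$. The term $S=V\setminus\{i\}$ has excess $-\tau(1-\tau)^J(\alpha_i^1)^{(M)}$ in direction $i$, and the first term in (5) cancels it. By the choice of $n_0$, the second terms in (5) have total norm at most half the excess at $z_{-j}$.

*Step 3: Iteration.* Integrate over $z$, cube by cube, as in Lemma D.1. Any integrable excess $d\ge0$ in one direction is then produced by a nonnegative function of mass at most $C\|d\|$. The errors, summed over all directions, have norm at most $\|d\|/2$. Since $1-\tau>1/J$, reflection gives the same for $d\le0$, after moving $\rho$ closer to one if necessary.

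Start from a Gaussian density, cancel its excesses in this way, then cancel the errors, and continue. The added masses are geometrically summable. The limit is positive and balanced.

**Part (iv).** Suppose that $v\ge f_j(y)$. On the event $R_{-j}\le y_{-j}$, a breach of $j$ implies $R_j\le v$. Hence
$$
P(R_j\le v,\ R_{-j}\le y_{-j})\ge\tau P(R\le y).
$$
Let $w>0$ be the right Perron vector of $B$, and let $1<\rho'<\rho(B)$. For all large $s$ we have $f(-sw)\le-\rho'sw$. Applying the display once to each coordinate gives
$$
P(R\le-\rho'sw)\ge\tau^JP(R\le-sw).
$$
Iterating shows that $\mathbb E|R_j|^r=\infty$ whenever $(\rho')^r\tau^J>1$. Finally, let $\rho'$ increase to $\rho(B)$. ∎

## Appendix E: Proof of Corollary 2

For fixed news, (3) is a bounded perturbation of the linear system with off-diagonal coefficients $1/J$, whose spectral radius is $(J-1)/J$. Let $p_0$ be the true density. Its excesses relative to $\widetilde f$ satisfy
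$$
\|D_jp_0\|=\mathbb E\big|\tau-P(R_j\le\widetilde f_j\mid R_{-j})\big|
\le\bar p\,\mathbb E|\widehat f_j-f_j^*|+P(\|R\|_\infty>K).
$$
Lemma D.1 cancels them by adding mass
$$
\varepsilon\le\min(\tau,1-\tau)^{-J}\sum_j\|D_jp_0\|.
$$
After normalization, no probability has changed by more than $\varepsilon$. Integrating over the news gives the result. ∎

## Appendix F: Constructing the Joint Distribution

Let $W$ be the group with generators $j\in V$ and relations $j^2=1$ and $jk=kj$ for $j\not\sim k$. It is a right-angled Coxeter group. A word is *reduced* if it is a shortest expression for the element $w$ that it represents, and $|w|$ denotes that length. We use the following standard facts (Davis, 2008, Section 3.4 and Chapter 17).

- **(W1)** $|wj|=|w|\pm1$ for all $w$ and $j$.
- **(W2)** A word is reduced exactly when any two occurrences of a letter $j$ are separated by a neighbor of $j$. Two reduced words for the same element differ by a sequence of swaps of consecutive commuting letters.
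- **(W3)** As formal power series, $\sum_wt^{|w|}=1/Z_V\big(t/(1+t)\big)$.

**Lemma F.1.** *Let $\tau<\tau_G$ and $t=\tau/(1-\tau)$. Then $\sum_wt^{|w|}<\infty$, and $Z_S(\tau)>0$ for every $S\subseteq V$. Moreover, $\tau_G\ge1/J$.*

*Proof.* By Pringsheim's theorem, a power series with nonnegative coefficients is singular at its radius of convergence, if that radius is finite. The rational function in (W3) has no pole in $[0,t]$, which proves convergence.

By (W2), the growth series of the subgraph induced by $S$ is dominated by that of $G$. It is therefore finite, and (W3) for the subgraph gives $Z_S(\tau)>0$.

Finally, there are at most $J(J-1)^{n-1}$ reduced words of length $n\ge1$. The series thus converges, and $Z_V$ is positive, at every level below $1/J$. ∎

**Lemma F.2.** *A reciprocal and recoverable system that satisfies Assumption 1 is compatible at every $\tau<\tau_G$.*

*Proof.* Fix $x\in\mathcal R$ and $\xi\in\mathbb R^J$. We construct a balanced discrete measure of finite mass with an atom at $x$. The vector $\xi$ serves only to produce a density in the last step.

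*Step 1: A measure with too few breaches.* For $y\in\mathcal R$, define its rank as $n(y)=\min\{n:y\in\mathcal R_n\}$. For each bank $j$ in breach at $y$, choose a lift to a state of lower rank. Since the sets $\mathcal R_n$ are open, the new coordinate can be taken in $\xi_j+\mathbb Q$.

Let $Y$ be the finite set of states reachable from $x$ by these lifts, including $x$ itself. Put
$$
\nu=\sum_{y\in Y}\Lambda^{-n(y)}\delta_y,\qquad\Lambda=|Y|\,\tau^{-J}.
$$
We claim that for every $I\subseteq V$ and every $z\in\mathbb R^{V\setminus I}$,
$$
\sum_{y\in Y:\ y_{V\setminus I}=z}\nu(\{y\})\prod_{j\in I}\big(\tau-H_j(y)\big)\ge0.\tag{6}
$$
Suppose the sum is nonempty, and let $n$ be the least rank in it. A state of rank $n$ has no breach in $I$, since otherwise its lift would be a term of lower rank. Each such state contributes at least $\tau^J\Lambda^{-n}$. The remaining terms have total absolute value at most $|Y|\Lambda^{-n-1}=\tau^J\Lambda^{-n}$. This proves (6).

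*Step 2: Crash operators.* Choose an integer $K$ with $y\le K\mathbf 1$ on $Y$. For any $y\le K\mathbf 1$, let $v_j(y)$ be the largest $v\in\xi_j+\mathbb Z$ such that $v\le\min\{K,f_j(y)\}$ and
$$
\sup\{f_k(z):z\le K\mathbf 1,\ z_j=v\}<y_k\qquad\text{for all }k\sim j.\tag{7}
$$
It exists by reciprocity and Assumption 1, and it depends only on $y_{N(j)}$. Let $\phi_j(y)$ be $y$ with coordinate $j$ replaced by $v_j(y)$. Then $\phi_j(y)\le K\mathbf 1$, and $j$ is in breach at $\phi_j(y)$.

Define a linear operator on finitely supported signed measures on $\{y\le K\mathbf 1\}$ by
$$
A_j\delta_y=\frac{\tau-H_j(y)}{1-\tau}\,\delta_{\phi_j(y)}.
$$
The points $y$ and $\phi_j(y)$ lie on the same line in direction $j$, and $\tau-H_j(\phi_j(y))=\tau-1$. Hence every such measure $\sigma$ satisfies
$$
D_j(\sigma+A_j\sigma)=0.\tag{8}
$$
The operator $A_j$ reads only the coordinates in $N[j]$ and changes only coordinate $j$. So $A_j$ and $A_k$ commute when $j\not\sim k$. By (W2), the operator $A_w=A_{j_n}\cdots A_{j_1}$ is the same for every reduced word $j_1\cdots j_n$ representing $w$.

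*Step 3: Positivity and mass.* With $t=\tau/(1-\tau)$, we claim that
$$
A_w\nu\ge0,\qquad\|A_w\nu\|\le C\,t^{|w|}\|\nu\|,\tag{9}
$$
where $C$ depends only on $J$ and $\tau$.

Call a letter of a reduced word for $w$ *initial* if no earlier letter is its neighbor. By (W2), the initial letters are distinct, form an independent set $I$, and can be moved to the front of the word. Move them there.

The maps $\phi_j$ for $j\in I$ together send all states with the same coordinates outside $I$ to a single point. The weight at that point is $(1-\tau)^{-|I|}$ times the sum in (6). After the initial letters, the measure is therefore nonnegative, with mass at most $(1-\tau)^{-J}\|\nu\|$.

Now consider any later letter $j$. The last preceding letter that belongs to $N[j]$ is a neighbor $k$, because the word is reduced. Coordinates $j$ and $k$ have not changed since $\phi_k$ was applied. Condition (7) for that application shows that $H_j=0$ on the current support. Thus $A_j$ moves the current measure and multiplies it by $t$. This happens $|w|-|I|$ times, which proves (9).

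*Step 4: Balance.* By (9) and Lemma F.1,
$$
\mu_{x,\xi}=\sum_{w\in W}A_w\nu
$$
is a finite nonnegative measure. It dominates $\nu$, so it has an atom at $x$.

Fix $j$. By (W1), the group splits into pairs $\{w,wj\}$ with $|wj|=|w|+1$. For each pair, $A_{wj}\nu=A_jA_w\nu$, so (8) shows that the pair contributes nothing to $D_j\mu_{x,\xi}$. Hence $\mu_{x,\xi}$ is balanced.

*Step 5: A positive density.* Draw $(x,\xi)$ from the standard normal law on $\mathbb R^{2J}$. By recoverability, $x\in\mathcal R$ almost surely. Define
$$
P=\mathbb E\big[\mu_{x,\xi}/\|\mu_{x,\xi}\|\big].
$$
This is a balanced probability law.

Coordinate $j$ of any atom is either $x_j$ or $\xi_j$ plus a rational number. There are countably many random vectors of this form, and each has a density. So $P$ vanishes on Lebesgue null sets. Conversely, $\mu_{x,\xi}$ has an atom at $x$, so $P$ charges every set of positive Lebesgue measure. Therefore $P$ has an almost everywhere positive density and realizes $f$. ∎

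## Appendix G: Negative Spillovers

Take three banks, with indices modulo 3, and
$$
f_j(x)=-\tfrac12x_{j+1}-\tfrac14x_{j-1}.
$$
Every link runs both ways with the same sign, and the absolute row sums are $3/4$. Nevertheless, the system is incompatible at every level.

To see this, put $\sigma_j=\mathbf 1\{x_j>0\}$ and
$$
\Phi=\sum_j(\sigma_{j+1}-\sigma_{j-1})(H_j-\tau)=\sum_j(\sigma_{j+1}-\sigma_{j-1})H_j.
$$
Under (1), $\mathbb E\Phi=0$.

If all coordinates have the same sign, then $\Phi=0$. If $x_1<0$ and $x_2,x_3>0$, then $\Phi=H_2-H_3$. In that orthant, $H_2=1$ means $2x_2+x_3\le|x_1|/2$, and $H_3=1$ means $x_2/4+x_3\le|x_1|/2$. So $\Phi\le0$ there, with strict inequality on an open set.

Cyclic shifts and the reflection $x\mapsto-x$ preserve $\Phi$ almost everywhere, and they cover the remaining orthants. Hence $\mathbb E\Phi<0$ under every positive density, a contradiction. ∎
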